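\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\TL}{\ensuremath{3\mathit{LQS}}\xspace}
\newcommand{\TLR}{\ensuremath{3\mathit{LQS}^{R}}\xspace}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\piv}{\mathrm{piv}}
\newcommand{\clopen}{\mathsf{clopen}}
\newcommand{\closed}{\mathsf{closed}}
\newcommand{\amb}{\boldsymbol{\Delta}^0_2}
\newcommand{\Borel}{\mathsf{Borel}}
\newcommand{\meas}{\mathsf{meas}}
\newcommand{\Baire}{\mathsf{Baire}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}

\begin{document}

\title{On closed, Borel and measurable models\\ of a 3-level quantified syllogistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
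The three-sorted set-theoretic language \TLR, as defined by Cantone and Nicolosi Asmundo in arXiv:1304.2412, was claimed to have the small model property. It does not. We determine how much of that property survives when the collection variables range over well-behaved families of subsets of a countable domain. With clopen families, every satisfiable formula has a finite model, and satisfiability is $\Sigma^0_1$-complete. With closed families, finite models no longer suffice and the problem is $\Sigma^1_1$-complete. With $\amb$ or Borel families it is $\Sigma^1_2$-complete. The complexity then falls again: the problem is $\Sigma^1_1$-complete for measurable families and for families with the Baire property, and $\Pi^0_1$-complete for arbitrary families. Finally, the least Borel ranks needed by the formulae that have Borel models have supremum $\delta^1_2$.
\end{abstract}

\section{Introduction}

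\emph{Computable set theory} looks for fragments of set theory, or \emph{syllogistics}, whose satisfiability can be tested by an algorithm \cite{CFO89}. Its usual method is to show that a satisfiable formula must have a model of a simple kind.

Among the many-sorted syllogistics, the two-level language $2LS$ was decided in \cite{FO78}, and a three-level language with singleton, powerset and general union in \cite{CC93}. Cantone and Nicolosi Asmundo \cite{CN13} introduced the quantified language \TLR, which has variables for individuals, sets and collections of sets. In \TLR, an individual variable quantified under set quantifiers must be \emph{linked} to the union of the quantified sets. The main theorem of \cite{CN13} asserts that every satisfiable formula has a finite model of computably bounded size. The related papers \cite{CN12,CN15} link such variables to the \emph{intersection} of the quantified sets. That is a stronger restriction, and our lower bounds do not apply to their languages.

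The theorem of \cite{CN13} fails for the language defined there (Example~\ref{ex:inf}). The counterexample uses the collection of all finite sets, which is dense and has dense complement in the product topology of $\pow(\N)$. The collections for which the language was designed are much simpler. For instance, $\pow(X)$, $\pow_{\leq h}(X)$ and $\{X\}$ are closed. One may therefore hope to recover finite models, or at least decidability, by admitting only well-behaved collections.

We settle this question for the standard notions of good behaviour. For a class $\Gamma$, let $\Sat(\Gamma)$ be the set of \TLR-formulae having a model with a countable domain and with all collections in $\Gamma$. We prove that $\Sat(\Gamma)$ is many-one complete for the class shown below. Here $\meas$ stands for the measurable sets and $\Baire$ for the sets with the Baire property.
\[
\renewcommand{\arraystretch}{1.3}\setlength{\arraycolsep}{5pt}
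\begin{array}{c|ccccccc}
\Gamma & \clopen & \closed & \amb & \Borel & \meas & \Baire & \all\\ \hline
\Sat(\Gamma) & \Sigma^0_1 & \Sigma^1_1 & \Sigma^1_2 & \Sigma^1_2 & \Sigma^1_1 & \Sigma^1_1 & \Pi^0_1
\end{array}
\]
Finite models suffice for clopen collections and fail to suffice already for closed ones. For Borel models, the natural substitute for a bound on size is a bound on Borel rank. We show that the optimal uniform bound is $\delta^1_2$, the supremum of the lengths of the $\Delta^1_2$ well-orderings of $\N$.

The two ends of the table are obtained by classical methods, and the main results are the five entries between them. Their lower bounds rest on the fact that a well-behaved ultrafilter is principal \cite{Sie38}. This lets a universal formula assert the existence of individuals. The fall to $\Sigma^1_1$ for measure and category comes from a removal lemma that eliminates the quantifiers over sets. Its use of density points followed by compactness is taken from Petrov \cite{Pet13}; see also \cite{ES12}. There the arguments of a constraint are sampled independently. Here they satisfy relations such as $Z_1\subseteq Z_2$, which have probability zero, so a suitable coupling has to be extracted from each offending tuple.

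We know of no earlier work on syllogistics under these semantics. Under the ordinary semantics, a comparable result is the undecidability of universal Presburger arithmetic with free unary predicates \cite{HVW17}. The closest results under definability restrictions belong to descriptive combinatorics. Borel $3$-colourability is $\bS^1_2$-complete \cite{TV21}, and Baire measurable solvability of colouring problems for free group actions is complete analytic outside trivial cases \cite{Ber21}. In both theorems an instance is an infinite object, whereas ours is a single formula. For finitely described labelling problems on groups, measure and category are compared in \cite{BBLW25}, and the Borel hierarchy is studied in \cite{Wei26}.

Section~\ref{sec:lang} presents the language and its restricted semantics. Section~\ref{sec:obs} develops the tools for the upper bounds, and Section~\ref{sec:expr} those for the lower bounds. The theorems are proved in Section~\ref{sec:sat}, and Section~\ref{sec:concl} lists some open questions. We work in ZFC and refer to \cite{Kec95,Mos09} for descriptive set theory.

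\section{The language \TLR and its interpretations}\label{sec:lang}

\subsection{Syntax and semantics}

We recall the definitions of \cite{CN13}. There are individual variables $x,y,z,\dots$, set variables $X,Y,Z,\dots$ and collection variables $A,B,\dots$. The atoms are:
\begin{itemize}
\item level 0: $x=y$ and $x\in X$;
\item level 1: $X=Y$, $X\in A$, and $(\forall z_1)\dots(\forall z_n)\varphi_0$, where $\varphi_0$ is a propositional combination of atoms of level 0;
\item level 2: $(\forall Z_1)\dots(\forall Z_m)\varphi_1$, where $\varphi_1$ is a propositional combination of atoms of levels 0 and 1.
\end{itemize}
A \TL-formula is a propositional combination of atoms. It belongs to \TLR if, whenever $(\forall z_1)\dots(\forall z_n)\varphi_0$ occurs inside $(\forall Z_1)\dots(\forall Z_m)\varphi_1$, the formula
\begin{equation}\label{eq:link}
\neg\varphi_0\rightarrow\bigwedge_{i=1}^n\bigvee_{j=1}^m z_i\in Z_j
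\end{equation}
is valid. An interpretation has a nonempty domain $D$, and the three sorts range over $D$, $\pow(D)$ and $\pow(\pow(D))$. We use the same letter for a variable and its value.

\begin{example}\label{ex:inf}
Consider the conjunction of $(\forall z)(z\notin Y)$, $Y\in A$, $X\notin A$ and
\[
(\forall Z_1)(\forall Z_2)\bigl((Z_1\in A\wedge(\forall z_1)(\forall z_2)\varphi_0)\rightarrow Z_2\in A\bigr),
\]
where $\varphi_0$ is $\bigwedge_{i=1}^2(z_i\in Z_2\wedge z_i\notin Z_1)\rightarrow z_1=z_2$. It satisfies (\ref{eq:link}). It holds if $X=D=\N$, $Y=\emptyset$ and $A$ consists of the finite sets. In any model, $A$ contains all finite sets by induction, so $X$ is infinite.

This refutes Corollary~1 of \cite{CN13}. The gap is in the case $k<m$ of the proof of Lemma~4(ii) there, which applies (\ref{eq:link}) with the disjunction restricted to $j>k$.
\end{example}

\subsection{$\Gamma$-models}

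For a finite or countably infinite $D$, identify $\pow(D)$ with $\{0,1\}^D$. Give it the product topology and the completed fair-coin measure $\mu$. A \emph{cylinder} is a subset of $\pow(D)$ obtained by fixing finitely many coordinates. A set is $\amb$ if it and its complement are both $F_\sigma$.

\begin{definition}
Let $\Gamma$ be one of the seven classes in the table. A \emph{$\Gamma$-model} of $\psi$ is a model with countable domain in which the value of every collection variable of $\psi$ belongs to $\Gamma$. We write $\Sat(\Gamma)$ for the set of \TLR-formulae with a $\Gamma$-model. A model is \emph{regular} if it is a $\meas$-model or a $\Baire$-model.
\end{definition}

The set quantifiers always range over the whole of $\pow(D)$. A finite model is a $\Gamma$-model for each of the seven classes, and Borel models are regular.

\subsection{Universal axioms}

A \emph{term} is built from set variables, $\emptyset$ and singletons $\{x\}$ by Boolean operations. We write $\sd$ for symmetric difference. An \emph{axiom} is a propositional combination of expressions $t\in A$ and $|t|\geq k$, with $t$ a term and $k\geq1$, in which all individual variables and some set variables are universally quantified. The expressions $x\in t$, $t\subseteq t'$, $t=t'$ and $|t|=k$ are evident abbreviations. In the axioms we write, the free set variables are those named $N$ or $S$, possibly with primes or subscripts.

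\begin{lemma}\label{lem:ax}
From a finite set of axioms one can compute a \TLR-formula, with one new free set variable $X_U$, whose models are exactly the models of the axioms in which $X_U=D$.
\end{lemma}

\begin{proof}
Treat each axiom separately. Replace each $\{x\}$ by a new quantified set variable $V_x$, under the premise $|V_x|=1$. For each term $t$ occurring in an expression $t\in A$, introduce a quantified variable $V_t$, add the premise $\neg(|V_t\sd t|\geq1)$, and write $V_t\in A$ instead. Add a further quantified variable $Z_0$ and the premise $Z_0=X_U$. Now write $|t|\geq k$ as
\[
\neg(\forall z_1)\dots(\forall z_k)\,\neg\Bigl(\bigwedge_i(z_i\in Z_0\wedge z_i\in t)\wedge\bigwedge_{i<j}z_i\neq z_j\Bigr),
\]
expanding $z_i\in t$ into atoms of level 0. The conjuncts $z_i\in Z_0$ ensure (\ref{eq:link}). Finally, conjoin $(\forall z)(z\in X_U)$. \qed
\end{proof}

From now on we identify a finite set of axioms with this formula.

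\section{Obstructions}\label{sec:obs}

\subsection{Normalized formulae}

Put a \TL-formula in disjunctive normal form. As in \cite{CN13}, replace each negated atom of level 2 by its negated matrix, with new free variables for the bound ones. Then move the remaining set quantifiers of each disjunct to the front. We obtain finitely many \emph{normalized} formulae
\[
\psi\equiv(\forall Z_1)\dots(\forall Z_m)\varphi ,
\]
with $\varphi$ a propositional combination of atoms of levels 0 and 1. The original formula has a model with a given domain and given collections if and only if one of these does. So it suffices to prove upper bounds for normalized formulae. Fix one, with collection variables $A_1,\dots,A_e$.

A \emph{frame} consists of a domain $D$ and of values for the free individual and set variables. We record it as a tuple $\bar X$ of subsets of $D$, representing individuals by singletons. Values for $A_1,\dots,A_e$ amount to a \emph{colouring} $c:\pow(D)\to K$, where $K=\{0,1\}^e$. The colouring is \emph{valid} if it makes $\psi$ true.

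The \emph{cells} of a tuple of $k$ sets are the $2^k$ parts of its Venn diagram. Its \emph{profile} lists their sizes in $\N\cup\{\infty\}$. The cells of $\bar X$ are called \emph{regions}. Two tuples, possibly over different domains, are \emph{$t$-equivalent} if corresponding cells have the same size or both have size at least $t$. Let $t_0\geq2$ bound the lengths of the individual quantifier prefixes in $\varphi$. We use two familiar facts of monadic logic.
\begin{itemize}
\item[(F1)] The truth value at $\bar Z$ of an atom of $\varphi$ without collection variables depends only on the $t_0$-equivalence class of $(\bar X,\bar Z)$. Indeed, that class determines which cells and equalities can be realized by $t_0$ individuals.
\item[(F2)] If two tuples are $2t$-equivalent, every extension of the first by one set is $t$-equivalent to an extension of the second. Indeed, a cell with at least $2t$ elements can be split so that a chosen part has any prescribed size $\leq t$ and the other has size $\geq t$.
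\end{itemize}

\subsection{Obstructed tuples}

Fix a frame. Let $\mathcal F\subseteq\pow(D)$ contain the members of $\bar X$. A map $c:\mathcal F\to K$ is \emph{good} if it makes $\varphi$ true for all $Z_1,\dots,Z_m\in\mathcal F$.

\begin{definition}
Let $r\geq0$, $Y_1,\dots,Y_r\subseteq D$ and $\kappa_1,\dots,\kappa_r\in K$. The coloured tuple $(\bar Y;\bar\kappa)$ is \emph{$q$-obstructed} if there are $W_1,\dots,W_q\subseteq D$ such that no good map on $\{\bar X,\bar Y,\bar W\}$ sends each $Y_i$ to $\kappa_i$. It is \emph{obstructed} if it is $q$-obstructed for some $q$.
\end{definition}

A $q$-obstructed tuple remains so if we increase $q$ or append further coloured sets.

\begin{lemma}\label{lem:obs}
\begin{itemize}
\item[(a)] Whether $(\bar Y;\bar\kappa)$ is $q$-obstructed depends only on $\bar\kappa$ and the $2^qt_0$-equivalence class of $(\bar X,\bar Y)$. It can be decided from these data, $q$ and $\psi$.
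\item[(b)] Let $G_\kappa\subseteq\pow(D)$, for $\kappa\in K$. There is a valid colouring equal to $\kappa$ on $G_\kappa$ for every $\kappa$ if and only if no tuple $(\bar Y;\bar\kappa)$ with $Y_i\in G_{\kappa_i}$ for all $i$ is obstructed.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply (F2) $q$ times to transfer $\bar W$ to the other tuple. The extended tuples are $t_0$-equivalent, so the same equalities hold among their members. By (F1), their good maps correspond. For decidability, cut every cell down to at most $2^qt_0$ elements and search exhaustively.

(b) Restrictions of a valid colouring are good, which gives one direction. Conversely, consider the requirements ``$c(Y)=\kappa$'', for $Y\in G_\kappa$, and ``$\varphi$ holds at $\bar Z$''. Each defines a closed subset of the compact space $K^{\pow(D)}$. Any finitely many of them can be met, since otherwise they would exhibit an obstructed tuple. \qed
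\end{proof}

\subsection{A removal lemma for measure and category}

Now let $D=\N$. We shall express the existence of a valid regular colouring without quantifying universally over sets.

For a binary string $\sigma$, let $[\sigma]$ be the cylinder of sets whose characteristic sequence begins with $\sigma$. Write $Y|n$ for the first $n$ bits of $Y$. The \emph{column} of $(Y_1,\dots,Y_r)$ at $j\in\N$ is the vector in $\{0,1\}^r$ that records which $Y_i$ contain $j$.

A \emph{pattern} $\pi$ consists of
\begin{itemize}
\item a number $n$ such that all finite regions are contained in $[0,n)$;
\item strings $\sigma_1,\dots,\sigma_r$ of length $n$ and colours $\kappa_1,\dots,\kappa_r$, with $r\geq1$;
\item a nonempty set $\Theta_R\subseteq\{0,1\}^r$ for each infinite region $R$.
\end{itemize}
Let $\Omega_\pi$ be the set of tuples $\bar Y\in[\sigma_1]\times\dots\times[\sigma_r]$ whose column at each $j\geq n$ lies in $\Theta_R$, where $R$ is the region of $j$. Such a tuple is \emph{full} if, for each infinite $R$, every member of $\Theta_R$ is the column at infinitely many $j\in R$. The profile of $(\bar X,\bar Y)$ is the same for all full $\bar Y$. Call $\pi$ \emph{obstructed} if $(\bar Y;\bar\kappa)$ is obstructed for these $\bar Y$. By Lemma~\ref{lem:obs}(a), this is well defined and is an arithmetical property of $\psi$, $\pi$ and $\bar X$.

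The pattern is \emph{balanced} if each $\Theta_R$ is the support of a probability distribution under which every coordinate is a fair bit. It is \emph{two-sided} if every coordinate takes both values on each $\Theta_R$. Both conditions on the $\Theta_R$ are decidable, the first by linear programming.

\begin{definition}
A \emph{measure code} assigns to each string $\sigma$ a probability distribution $p(\sigma,\cdot)$ on $K$ so that
\[
p(\sigma,\kappa)=\frac{p(\sigma0,\kappa)+p(\sigma1,\kappa)}{2},\qquad
\lim_{n\to\infty}2^{-n}\sum_{|\sigma|=n}\max_\kappa p(\sigma,\kappa)=1 .
\]
It is \emph{safe} if no balanced pattern with $p(\sigma_i,\kappa_i)>1-1/r$ for all $i$ is obstructed.

A \emph{category code} is a family $(O_\kappa)_{\kappa\in K}$ of sets of strings, each closed under extension, such that every string has an extension in some $O_\kappa$. It is \emph{safe} if no two-sided pattern with $\sigma_i\in O_{\kappa_i}$ for all $i$ is obstructed.
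\end{definition}

\begin{lemma}\label{lem:removal}
A frame on $\N$ has a valid measurable colouring if and only if it has a safe measure code. It has a valid colouring with the Baire property if and only if it has a safe category code.
\end{lemma}

\begin{proof}
\emph{From colourings to codes.} Let $c$ be valid and measurable, and let $p(\sigma,\kappa)$ be the relative measure of $c^{-1}(\kappa)$ in $[\sigma]$. By the Lebesgue density theorem, $p$ is a measure code. Let $\pi$ be balanced, with $p(\sigma_i,\kappa_i)>1-1/r$ for all $i$. Draw $\bar Y\in\Omega_\pi$ by choosing its columns at $j\geq n$ independently, from the distributions witnessing balance. Then $\bar Y$ is almost surely full, and each $Y_i$ is uniformly distributed in $[\sigma_i]$. Each event $c(Y_i)\neq\kappa_i$ thus has probability less than $1/r$. Hence some full tuple has $c(Y_i)=\kappa_i$ for all $i$. Since $c$ is valid, $\pi$ is not obstructed.

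Next let $c$ be valid and have the Baire property. Put $\sigma\in O_\kappa$ if $c^{-1}(\kappa)$ is comeagre in $[\sigma]$. This is a category code. Let $\pi$ be two-sided, with $\sigma_i\in O_{\kappa_i}$ for all $i$. The space $\Omega_\pi$ is a product of finite sets, and the full tuples are comeagre in it. Each projection $\Omega_\pi\to[\sigma_i]$ is continuous, and it is open because $\pi$ is two-sided. So it pulls comeagre sets back to comeagre sets. Again some full tuple has $c(Y_i)=\kappa_i$ for all $i$.

\smallskip
\emph{From codes to colourings.} Given a safe measure code, let $G_\kappa$ consist of the sets $Y$ such that $p(Y|n,\kappa)\to1$ and, for every infinite region $R$,
\begin{equation}\label{eq:half}
\lim_{l\to\infty}\frac{|Y\cap R\cap[0,l)|}{|R\cap[0,l)|}=\frac12 .
\end{equation}
The bounded martingales $p(Y|n,\kappa)$ converge almost everywhere. By the limit condition on $p$, almost everywhere one of the limits is $1$. Together with the law of large numbers, this shows that the Borel sets $G_\kappa$ have a union of measure $1$.

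Given a safe category code, let $G_\kappa$ instead consist of the sets $Y$ that have an initial segment in $O_\kappa$ and split every infinite region into two infinite parts. These sets are Borel and their union is comeagre.

In either case it suffices to find a valid colouring equal to $\kappa$ on each $G_\kappa$, since its values on the remaining null or meagre set do not affect regularity. Suppose there is none. By Lemma~\ref{lem:obs}(b), some $(\bar Y;\bar\kappa)$ with $Y_i\in G_{\kappa_i}$ is $q$-obstructed, and we may assume $r\geq1$. For each infinite region $R$, let $\Theta^\infty_R$ be the set of columns of $\bar Y$ that occur infinitely often in $R$.

In the category case put $\Theta_R=\Theta_R^\infty$. Every coordinate takes both values on it. In the measure case, take a limit point $\nu_R$, as $l\to\infty$, of the empirical distributions of the columns at $j\in R\cap[0,l)$. Let $\Theta_R$ be its support. By (\ref{eq:half}), every coordinate is fair under $\nu_R$. In both cases $\Theta_R\subseteq\Theta^\infty_R$.

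Choose $n$ so large that
\begin{itemize}
\item every finite cell of $(\bar X,\bar Y)$ is contained in $[0,n)$;
\item every infinite cell has at least $2^qt_0$ elements in $[0,n)$;
\item for all $i$, $p(Y_i|n,\kappa_i)>1-1/r$, or $Y_i|n\in O_{\kappa_i}$, respectively.
\end{itemize}
With $\sigma_i=Y_i|n$ we obtain a pattern $\pi$, which is balanced or two-sided, respectively. Any $\bar Y'\in\Omega_\pi$ agrees with $\bar Y$ below $n$, and puts each $j\geq n$ in a cell that is infinite for $(\bar X,\bar Y)$. So $(\bar X,\bar Y')$ and $(\bar X,\bar Y)$ are $2^qt_0$-equivalent. By Lemma~\ref{lem:obs}(a), $\pi$ is obstructed, which contradicts safety. \qed
\end{proof}

\section{Expressiveness of \TLR in regular models}\label{sec:expr}

For a collection $Q$, write $\piv(Z,x)$ for $Z\in Q\leftrightarrow Z\sd\{x\}\notin Q$, and say that $x$ is then \emph{pivotal} at $Z$. The following facts are classical.

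\begin{lemma}\label{lem:reg}
Let $D$ be countable, and let $Q\subseteq\pow(D)$ be measurable or have the Baire property.
\begin{itemize}
\item[(a)] If $Q$ is an ultrafilter, it is principal.
\item[(b)] If $E$ is a cylinder, only finitely many $x$ are pivotal at every $Z\in E$. For measurable $Q$, the same holds for any $E$ of positive measure.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A nonprincipal ultrafilter is invariant under finite changes, and $Z\mapsto D\setminus Z$ maps it onto its complement. This contradicts the zero-one law for measure or for category.

(b) If $Q$ is measurable, choose a clopen $Q'$ with $\mu(Q\sd Q')<\mu(E)/2$. If $Q'$ does not depend on the coordinate $x$, then $x$ is pivotal on a set of measure less than $\mu(E)$. If $Q$ has the Baire property, it is meagre or comeagre in some cylinder $E'\subseteq E$. A coordinate not fixed by $E'$ is then pivotal only on a meagre part of $E'$. \qed
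\end{proof}

A family $U\subseteq\pow(N)$ is an ultrafilter on $N$ exactly when, for all $Y,Y'\subseteq N$,
\[
Y\cap Y'\in U\leftrightarrow(Y\in U\wedge Y'\in U),\qquad N\setminus Y\in U\leftrightarrow Y\notin U .
\]
If membership in $U$ is given by an expression $t\in A$, these conditions are axioms.

\subsection{Infinite chains and recurring tilings}

Let $C,P$ be collection variables. Write $\step(I,x)$ for $x\notin I\wedge I\in C\wedge I\cup\{x\}\in C$, and put
\[
E(I,x)=\{Z: Z\cap I=\emptyset,\ x\in Z\},\qquad U(I,x)=\{Z:(Z\setminus I)\cup\{x\}\in P\}.
\]
The \emph{chain axioms} for $(N,S,C,P)$ are:
\begin{itemize}
\item[(C1)] $\emptyset\in C$, $S\in C$, $S\subseteq N$ and $|S|=1$;
\item[(C2)] if $\step(I,x)$, then $U(I,x)$ is an ultrafilter on $D$ containing $N\setminus(I\cup\{x\})$;
\item[(C3)] if $\step(I,x)$ and $\{y\}\in U(I,x)$, then $I\cup\{x,y\}\in C$.
\end{itemize}
Given a sequence $s_0,s_1,\dots$, put $I_j=\{s_0,\dots,s_{j-1}\}$ and $E_j=E(I_j,s_j)$.

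\begin{lemma}\label{lem:chain}
\begin{itemize}
\item[(a)] In a regular model of the chain axioms there are distinct $s_0,s_1,\ldots\in N$ with $I_j\in C$ for all $j$.
\item[(b)] For distinct $s_0,s_1,\ldots\in D$, the axioms hold with $N=\{s_j:j\in\N\}$, $S=\{s_0\}$, $C=\{I_j:j\in\N\}$ and the open set $P=\bigcup_j\{Z\in E_j:s_{j+1}\in Z\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Axiom (C1) gives $s_0$ with $\step(\emptyset,s_0)$. Suppose $\step(I_j,s_j)$. The map $Z\mapsto(Z\setminus I_j)\cup\{s_j\}$ sends each cylinder with fixed coordinates $I_{j+1}$ onto $E_j$ by a measure-preserving homeomorphism. So $U(I_j,s_j)$ inherits measurability or the Baire property from $P$. By (C2) and Lemma~\ref{lem:reg}(a), it is principal at a point $s_{j+1}\in N\setminus I_{j+1}$. By (C3), $\step(I_{j+1},s_{j+1})$ holds.

(b) The only steps are the pairs $(I_j,s_j)$. The cylinders $E_j$ are pairwise disjoint, so $U(I_j,s_j)=\{Z:s_{j+1}\in Z\}$. \qed
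\end{proof}

A \emph{tiling system} is a finite set of tiles with horizontal and vertical matching relations. The existence of a tiling of $\N^2$ is $\Pi^0_1$-complete \cite{Ber66}. Given also a tile $\tau_0$, call a tiling \emph{recurring} if $\tau_0$ occurs at $(l,0)$ for infinitely many $l$. The existence of a recurring tiling is $\Sigma^1_1$-complete \cite{Har85}.

\begin{lemma}\label{lem:rec}
From a tiling system and a tile $\tau_0$ one can compute a \TLR-formula that has no finite model, has a $\closed$-model if there is a recurring tiling, and has no regular model otherwise.
\end{lemma}

\begin{proof}
Take the chain axioms for $(N,S,C,P)$ and for $(N',S',C',P')$, together with $N\cap N'=\emptyset$. We use primes for the notions attached to the second chain. Introduce a collection $T_\tau$ for each tile $\tau$, a collection $Q$, and the following axioms.
\begin{itemize}
\item[(T1)] If $I\in C$ and $I'\in C'$, then $I\cup I'\in T_\tau$ for exactly one $\tau$, called its tile.
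\item[(T2)] If $\step(I,x)$ and $I'\in C'$, the tiles of $I\cup I'$ and $I\cup I'\cup\{x\}$ match horizontally. If $I\in C$ and $\step'(I',x)$, they match vertically.
\item[(T3)] If $\step(I,x)$, $\step(I\cup\{x\},y)$ and $Z\in E(I,x)$, then $\piv(Z,y)$.
\item[(T4)] Suppose that $\step(I,x)$, $Z\in E(I,x)$, $x\in J$, $\step(J,y)$ and $\step(J\cup\{y\},y')$. If $\piv(Z,y)$ and $J\notin T_{\tau_0}$, then $\piv(Z,y')$.
\end{itemize}
In a regular model, Lemma~\ref{lem:chain}(a) gives two infinite chains, so there is no finite model. Placing the tile of $I_i\cup I'_j$ at $(i,j)$ gives a tiling. Suppose that, for some $j$, the tile $\tau_0$ occurs at no $(l,0)$ with $l>j$. By (T3), (T4) and induction, every $s_l$ with $l>j$ is pivotal at every $Z\in E_j$. This contradicts Lemma~\ref{lem:reg}(b), so the tiling is recurring.

Conversely, take a recurring tiling. Let $D$ be the union of two disjoint infinite sequences, and interpret the chains by Lemma~\ref{lem:chain}(b). Let $T_\tau$ consist of the sets $I_i\cup I'_j$ such that $\tau$ is at $(i,j)$. Let $\rho(j)$ be the least $l>j$ with $\tau_0$ at $(l,0)$, and put
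\[
Q=\bigcup_j\bigl\{Z\in E_j:|Z\cap\{s_{j+1},\dots,s_{\rho(j)}\}|\text{ is odd}\bigr\}.
\]
For $Z\in E_j$ and $l>j$, the point $s_l$ is pivotal at $Z$ exactly when $l\leq\rho(j)$. Hence (T3) and (T4) hold.

In this model $P,P',Q$ are open. The collections $C,C',T_\tau$ are discrete subspaces of $\pow(D)$, and so are open in their closures. Thus every collection is a difference of two closed sets. To finish, replace each collection variable $A$ by two variables $A^+,A^-$, and each $t\in A$ by $t\in A^+\wedge t\notin A^-$. The model just built yields a $\closed$-model of the new formula. A regular model of the new formula yields a regular model of the old one on the same domain. \qed
\end{proof}

The quantifier prefixes in this reduction have length bounded by an absolute constant.

\subsection{First-order structures with a set parameter}

Consider a finite first-order signature with a distinguished unary predicate $\mathsf Z$, in which every other symbol is declared \emph{rigid} or \emph{flexible}. Constants count as function symbols. A \emph{parametric model} of a sentence $\theta$ is a family $(\mathfrak A_Z)_{Z\subseteq N}$ of models of $\theta$ on one countable universe $N$, such that $\mathfrak A_Z$ interprets $\mathsf Z$ as $Z$ and the rigid symbols do not depend on $Z$. It is \emph{Borel}, or $\amb$, if all the sets
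\[
\{Z:\mathfrak A_Z\models R(\bar a)\},\qquad\{Z:\mathfrak A_Z\models f(\bar a)=a\}
\]
are Borel, or $\amb$, respectively. It is \emph{finite} if $N$ is finite.

\begin{lemma}\label{lem:sim}
From a universal sentence $\theta$ one can compute a \TLR-formula $\theta^*$ with the following properties.
\begin{itemize}
\item[(a)] If $\theta$ has a finite, $\amb$ or Borel parametric model, then $\theta^*$ has a model of the same kind.
\item[(b)] Every Borel model of $\theta^*$ yields a parametric model of $\theta$, which is finite if the given model is. In it, each set $\{Z:\mathfrak A_Z\models R(\bar a)\}$ with $R$ flexible is a continuous preimage of a collection of the given model.
\end{itemize}
\end{lemma}

\begin{proof}
By naming subterms with new universally quantified variables, we may assume that $\theta$ is $\forall x_1\dots\forall x_k\,\beta$, where $\beta$ is quantifier-free with atoms of the forms $x_i=x_j$, $\mathsf Z(x_i)$, $R(\bar x)$ and $f(\bar x)=x_j$. Let $d$ exceed all arities. Our first axioms say that $N_0,\dots,N_d$ are pairwise disjoint and that $N_0\neq\emptyset$. The universe will be $N_0$.

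Put $U_A(W,i)=\{Y\subseteq N_i:W\cup Y\in A\}$. In a Borel model this family is Borel. If it is an ultrafilter on $N_i$, then by Lemma~\ref{lem:reg}(a) there is exactly one $y\in N_i$ with $W\cup\{y\}\in A$.

For $1\leq i\leq d$, take collections $B_i,B_i'$ and require, for all $x\in N_0$ and $y\in N_i$, that $\{x,y\}\in B_i\leftrightarrow\{x,y\}\in B'_i$. Require also that $U_{B_i}(\{x\},i)$ is an ultrafilter for every $x\in N_0$, and that $U_{B'_i}(\{y\},0)$ is one for every $y\in N_i$. In a Borel model, $\{x,y\}\in B_i$ then defines a bijection $b_i:N_0\to N_i$. For $Z\subseteq N_0$ and $\bar a\in N_0^r$, put
\[
\langle Z,\bar a\rangle=Z\cup\{b_1(a_1),\dots,b_r(a_r)\}.
\]
Take a collection $A_R$ or $A_f$ for each symbol other than $\mathsf Z$. The intended reading is
\begin{equation}\label{eq:read}
\begin{aligned}
\mathfrak A_Z\models R(\bar a)&\iff\langle Z,\bar a\rangle\in A_R,\\
\mathfrak A_Z\models f(\bar a)=a&\iff\langle Z,\bar a\rangle\cup\{b_d(a)\}\in A_f .
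\end{aligned}
\end{equation}
Here and below, the codes for a rigid symbol use $\emptyset$ in place of $Z$. For each $r$-ary $f$, require that $U_{A_f}(Z\cup\{y_1,\dots,y_r\},d)$ is an ultrafilter whenever $Z\subseteq N_0$ and $y_i\in N_i$.

The last axiom quantifies over $Z\subseteq N_0$, over $x_1,\dots,x_k\in N_0$, and over $y_{ij}\in N_i$ with $\{x_j,y_{ij}\}\in B_i$. It asserts $\beta$, with $\mathsf Z(x_j)$ replaced by $x_j\in Z$ and the other symbols translated by (\ref{eq:read}), writing $y_{ij}$ for $b_i(x_j)$. This completes $\theta^*$.

In a Borel model, (\ref{eq:read}) defines relations and total functions, and the last axiom says that every $\mathfrak A_Z$ satisfies $\theta$. The map $Z\mapsto\langle Z,\bar a\rangle$ is continuous, so (b) follows.

For (a), let $D$ consist of $d+1$ copies of the universe, with the natural bijections $b_i$. Put
\begin{align*}
A_R&=\{\langle Z,\bar a\rangle:\mathfrak A_Z\models R(\bar a)\},\\
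A_f&=\{\langle Z,\bar a\rangle\cup Y:b_d(f^{\mathfrak A_Z}(\bar a))\in Y\subseteq N_d\},\\
B_i&=\{\{x\}\cup Y:x\in N_0,\ b_i(x)\in Y\subseteq N_i\},
\end{align*}
and define $B'_i$ symmetrically. The axioms hold, and the finite case is clear.

Each of these collections lies inside the set $L$ of all $W\subseteq D$ of the corresponding shape. This $L$ is defined by conditions $|W\cap N_i|=0$ or $|W\cap N_i|=1$, so it is $\amb$. Split $L$ according to the coded individuals and, for a function, its value. Both the collection and its complement in $L$ then become countable unions of products. In each product the factor in $\pow(N_0)$ is $\amb$, or Borel, respectively, and the other factors are closed. In the first case the collection and its complement in $\pow(D)$ are therefore $F_\sigma$. In the second they are Borel. \qed
\end{proof}

\begin{lemma}\label{lem:sigma}
From a $\Sigma^1_2$ formula $\Phi(u)$, where $u$ ranges over $\pow(\N)$, one can compute a universal sentence $\theta_\Phi$, whose rigid symbols include $0,\mathsf s,+,\cdot$ and a unary predicate $u$, such that:
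\begin{itemize}
\item[(a)] in every parametric model, the arithmetic is standard up to isomorphism and $\Phi(u)$ holds;
\item[(b)] every $u$ satisfying $\Phi$ occurs in a $\amb$ parametric model on $\N$.
\end{itemize}
\end{lemma}

\begin{proof}
For a rigid binary relation $\prec$, take a new flexible constant $w$ and let $\mathrm{WF}(\prec)$ be
\[
\forall x\,\bigl(\mathsf Z(x)\rightarrow(\mathsf Z(w)\wedge\neg(x\prec w))\bigr).
\]
In a parametric model this gives every nonempty set a minimal element, so $\prec$ is well-founded. Conversely, let $\prec$ be well-founded on $\N$. For each $a$, the sets $Z$ for which $w=a$ satisfies the sentence form a closed set $F_a$, and the $F_a$ cover $\pow(\N)$. Interpret $w$ by the least $a$ with $Z\in F_a$. The fibres $F_a\setminus\bigcup_{b<a}F_b$ are $\amb$.

By Kleene's normal form for $\Pi^1_1$ relations \cite{Mos09}, one can compute an arithmetical definition of a relation $\prec_{u,v}$ on $\N$ such that $\Phi(u)$ holds if and only if $\prec_{u,v}$ is well-founded for some $v\subseteq\N$. Take rigid symbols $v$ and $\prec$, and first-order sentences saying that
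\begin{itemize}
\item $\mathsf s$ is a bijection onto the elements other than $0$;
\item $+$ and $\cdot$ satisfy their recursion equations;
\item $\prec$ satisfies the definition of $\prec_{u,v}$.
\end{itemize}
Skolemize them with rigid function symbols. Add $\mathrm{WF}$ for $\prec$ and for the relation $\mathsf s(x)=y$. The latter makes every element a numeral, so the arithmetic is standard. Both claims follow. \qed
\end{proof}

\section{The satisfiability problem for $\Gamma$-models}\label{sec:sat}

The existence of a finite model is a $\Sigma^0_1$ property. In the upper bounds $\Sigma^1_1$ and $\Sigma^1_2$ we may therefore assume that $D=\N$.

\subsection{Clopen and arbitrary collections}

\begin{theorem}\label{th:ends}
\begin{itemize}
\item[(a)] A \TLR-formula has a $\clopen$-model if and only if it has a finite model. The set $\Sat(\clopen)$ is $\Sigma^0_1$-complete.
\item[(b)] Every satisfiable \TLR-formula has a model with countable domain. The set $\Sat(\all)$ is $\Pi^0_1$-complete.
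\end{itemize}
\end{theorem}

\begin{proof}
(a) Here relativization to a finite subdomain, the method of \cite{CN13}, does work. Take a $\clopen$-model of a normalized formula. Its colouring satisfies $c(Z)=c(Z\cap D_0)$ for some finite $D_0$. Let $D^*$ be a finite set containing $D_0$, all finite regions, and $2^mt_0$ points of each infinite region. Put $X_i^*=X_i\cap D^*$ and restrict $c$ to $\pow(D^*)$.

Given $Z^*_1,\dots,Z^*_m\subseteq D^*$, each infinite region $R$ contains a cell of $(\bar X^*,\bar Z^*)$ with at least $t_0$ points. Add $R\setminus D^*$ to that cell. This gives sets $Z_j\subseteq D$ with $Z_j\cap D^*=Z_j^*$ such that $(\bar X,\bar Z)$ is $t_0$-equivalent to $(\bar X^*,\bar Z^*)$. Corresponding sets have equal colours, so $\varphi$ holds at $\bar Z^*$ by (F1). Thus we have a finite model.

Finite satisfiability of first-order sentences is $\Sigma^0_1$-complete by Trakhtenbrot's theorem \cite{BGG97}. Skolemization with rigid symbols and Lemma~\ref{lem:sim} reduce it to $\Sat(\clopen)$.

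(b) By Lemma~\ref{lem:obs}, a frame has a valid colouring if and only if the empty tuple is not obstructed. This depends only on the profile of the frame, so infinite regions can be taken countable. Let $\mathcal P_q$ be the set of profiles of frames in which the empty tuple is not $q$-obstructed. These sets form a decreasing sequence of closed subsets of a finite power of the compact space $\N\cup\{\infty\}$. So $\psi$ is satisfiable if and only if every $\mathcal P_q$ is nonempty. For each $q$ this is decidable, which gives the upper bound.

For hardness, take a tiling system. Require that $N\cap N'=\emptyset$, that $\emptyset\in A$, that $Z\in A$ implies $Z\cup\{x\}\in A$, and that $N,N'\notin A$. Require that each $Z\in A$ lies in exactly one $T_\tau$. For $Z\in A$ and $x\notin Z$, require that the tiles of $Z$ and $Z\cup\{x\}$ match horizontally if $x\in N$, and vertically if $x\in N'$.

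In a model, $N$ and $N'$ are infinite. Choosing a sequence of distinct points in each, we read a tiling off the sets $I_i\cup I'_j$. Conversely, given a tiling, let $D=N\cup N'$ with both parts countably infinite, let $A$ consist of the finite sets, and give $Z\in A$ the tile at $(|Z\cap N|,|Z\cap N'|)$. \qed
\end{proof}

By (a), even for clopen collections no computable function of the formula bounds the size of a least finite model.

\subsection{Closed collections, measure and category}

\begin{theorem}\label{th:s11}
The sets $\Sat(\closed)$, $\Sat(\meas)$ and $\Sat(\Baire)$ are $\Sigma^1_1$-complete. Every set of formulae between $\Sat(\closed)$ and $\Sat(\meas)\cup\Sat(\Baire)$ is $\Sigma^1_1$-hard.
\end{theorem}

\begin{proof}
Hardness follows from Lemma~\ref{lem:rec}. By Lemma~\ref{lem:removal}, a normalized formula has a $\meas$-model on $\N$ if and only if there exist a frame and a safe measure code. Both are countable objects, and being a safe code for a frame is an arithmetical property. Hence $\Sat(\meas)$ is $\Sigma^1_1$. Category codes give the same bound for $\Sat(\Baire)$.

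For closed collections, quantify existentially over a frame and over binary trees whose sets of branches are the collections. Each atom of $\varphi$ defines a set of tuples $\bar Z$ that is $\Pi^0_1$ in these data. The tuples falsifying $\varphi$ therefore form a $\Sigma^0_2$ subset of $\pow(\N)^m$. It is the union of the sets of branches of a sequence of finitely branching trees, computable from the data. By K\"onig's lemma it is empty exactly when all these trees are finite, which is an arithmetical condition. \qed
\end{proof}

The last argument applies equally if finite Boolean combinations of closed sets are allowed as collections.

\subsection{Borel collections}

\begin{theorem}\label{th:s12}
The sets $\Sat(\amb)$ and $\Sat(\Borel)$ are $\Sigma^1_2$-complete. Every set of formulae between them is $\Sigma^1_2$-hard.
\end{theorem}

\begin{proof}
Let $\Phi$ be a $\Sigma^1_2$ sentence. By Lemmas~\ref{lem:sim} and~\ref{lem:sigma}, $\theta_\Phi^*$ has a $\amb$-model if $\Phi$ is true and has no Borel model otherwise. This proves hardness.

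For the upper bounds, code Borel sets by well-founded trees in the usual way. The set of codes is $\Pi^1_1$, and on codes both membership and non-membership are expressed by $\Pi^1_1$ formulae \cite{Mos09}. So the set $\mathrm{Mod}(\psi)$ of frames on $\N$ and tuples of codes satisfying a normalized $\psi$ is $\Pi^1_1$, uniformly in $\psi$. Its nonemptiness is $\Sigma^1_2$. For $\amb$, use pairs of codes of $F_\sigma$ sets, with the $\Pi^1_1$ condition that the two sets are complementary. \qed
\end{proof}

For $\psi\in\Sat(\Borel)$, let $\mathrm{rk}(\psi)$ be the least ordinal $\alpha\geq1$ such that $\psi$ has a Borel model whose collections all belong to $\bS^0_\alpha$.

\begin{theorem}\label{th:rank}
Every $\psi\in\Sat(\Borel)$ has $\mathrm{rk}(\psi)<\delta^1_2$, and the supremum of these ordinals is $\delta^1_2$.
\end{theorem}

\begin{proof}
A formula with a finite model has rank $1$. Otherwise $\mathrm{Mod}(\psi')$ is nonempty for one of its normalized formulae $\psi'$. By the Kond\^o--Addison basis theorem, a nonempty $\Pi^1_1$ set has a $\Delta^1_2$ member \cite{Mos09}. The Kleene--Brouwer orderings of the trees in such a member are $\Delta^1_2$, so the trees have height below the limit ordinal $\delta^1_2$. The ranks of the coded sets are then also below $\delta^1_2$.

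Now let $1\leq\gamma<\delta^1_2$, and take a $\Delta^1_2$ well-ordering $\lhd$ of $\N$ of length greater than $\gamma$. Since $\Sigma^1_2$ is closed under number quantifiers, ``$u$ codes $\lhd$'' is expressed by a $\Sigma^1_2$ formula $\Phi(u)$. Let $T\subseteq\N$ be the set of codes of the nonempty sequences $((a_1,n_1),\dots,(a_l,n_l))$ with $a_l\lhd\dots\lhd a_1$. The \emph{height} of such a sequence is the position of $a_l$ in $\lhd$. Its \emph{children} are its extensions in $T$ by one pair.

The child relation $\mathrm{Ch}$ is arithmetical in $u$. Add it to $\theta_\Phi$ as a rigid symbol, with its definition Skolemized by rigid functions. Add a flexible predicate $H$ and the sentence
\[
\forall t\,\Bigl(H(t)\leftrightarrow\bigl(\mathsf Z(t)\wedge\forall t'\,(\mathrm{Ch}(t,t')\rightarrow\neg H(t'))\bigr)\Bigr),
\]
Skolemized by a flexible function. Call the result $\theta$. By well-founded induction, the sets $H_t=\{Z:\mathfrak A_Z\models H(t)\}$ are uniquely determined by this recursion and are Borel. Taking least witnesses makes the Skolem function Borel too. So $\theta^*$ has a Borel model by Lemma~\ref{lem:sim}(a).

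For $t\in T$, let $T_t$ consist of $t$ and its extensions in $T$. Membership of $Z$ in $H_t$ depends only on $Z\cap T_t$. Let $\bP^0_0$ denote the clopen sets. We claim that, if $t$ has height $\alpha$, every $\bP^0_\alpha$ set $B\subseteq\pow(\N)$ is $g^{-1}(H_t)$ for a continuous $g:\pow(\N)\to\pow(T_t)$.

If $\alpha=0$, let $g$ equal $\{t\}$ on $B$ and $\emptyset$ elsewhere. If $\alpha>0$, write the complement of $B$ as $\bigcup_nB_n$, with $B_n\in\bP^0_{\alpha_n}$ and $\alpha_n<\alpha$. Let $t_n$ be the child of $t$ of height $\alpha_n$ whose last pair has second entry $n$. Induction gives maps $g_n$ for $B_n$ and $t_n$. Put $g(Y)=\{t\}\cup\bigcup_ng_n(Y)$. This map is continuous because the sets $T_{t_n}$ are disjoint. No child of $t$ other than the $t_n$ belongs to $g(Y)$. Hence $g(Y)\in H_t$ if and only if $Y$ lies in no $B_n$, which proves the claim.

Since $\bP^0_\gamma\not\subseteq\bS^0_\gamma$, the set $H_t$ is not $\bS^0_\gamma$ when $t$ has height $\gamma$. By Lemma~\ref{lem:sim}(b), every Borel model of $\theta^*$ has a collection outside $\bS^0_\gamma$. Thus $\mathrm{rk}(\theta^*)>\gamma$. \qed
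\end{proof}

\subsection{Comparison of the seven problems}

\begin{corollary}
Neither of $\Sat(\meas)$ and $\Sat(\Baire)$ contains the other, and
\begin{align*}
\Sat(\clopen)&\subsetneq\Sat(\closed)\subsetneq\Sat(\amb)\subsetneq\Sat(\Borel)\\
&\subsetneq\Sat(\meas)\cap\Sat(\Baire),
\end{align*}
while $\Sat(\meas)\cup\Sat(\Baire)\subsetneq\Sat(\all)$.
\end{corollary}

\begin{proof}
The inclusions are immediate. The third is strict by Theorem~\ref{th:rank}, and the others because their two sides have different complexities. It remains to give two examples.

First, make $D$ infinite as in Example~\ref{ex:inf}. Require that a collection $B$ is invariant under $Z\mapsto Z\sd\{x\}$, contains $Z$ or $D\setminus Z$ for every $Z$, and contains no pairwise disjoint $Z_1,Z_2,Z_3$. On $\N$, let $B$ consist of the sets $Z$ for which $|Z\cap[0,n)|/n$ has limit at least $1/2$ along a fixed nonprincipal ultrafilter. This $B$ has measure $1$ and gives a $\meas$-model. In a $\Baire$-model, $B$ would be nonmeagre, hence comeagre by the zero-one law. All three parts of a generic partition in $\{1,2,3\}^D$ would then lie in $B$, which is impossible.

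Second, take two disjoint chains as in Lemma~\ref{lem:rec}, and collections $G_1,G_2,Q$. For $k=1,2$, require that $\emptyset\in G_k$. Require that, if $I\in C$, $I'\in C'$ and $I\cup I'\in G_k$, then advancing $I$ by $k$ steps and $I'$ by one step again gives a member of $G_k$. For all $Z$ and all $I',y$ with $\step'(I',y)$, require:
\begin{itemize}
\item if $|I'|=2$, then $\piv(Z,y)$;
\item if $|I'|\geq2$, $\step'(I'\cup\{y\},y')$, $I,J\in C$, $I\cup I'\in G_1$, $J\cup I'\in G_2$, $J\setminus I\not\subseteq Z$ and $\piv(Z,y)$, then $\piv(Z,y')$.
\end{itemize}
In a regular model we have $I_{kl}\cup I'_l\in G_k$ for all $l$. Let $\lambda(Z)$ be the least $l\geq2$ with $I_{2l}\setminus I_l\subseteq Z$, or $\infty$ if there is none. The set where $\lambda=\infty$ has measure at least $1-\sum_{l\geq2}2^{-l}=1/2$, and on it every $s'_l$ with $l\geq2$ is pivotal. By Lemma~\ref{lem:reg}(b), there is no $\meas$-model.

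For a $\Baire$-model, interpret the chains by Lemma~\ref{lem:chain}(b) and put $G_k=\{I_{kl}\cup I'_l:l\in\N\}$. On the dense open set where $\lambda<\infty$, put $Z\in Q$ if $|Z\cap\{s'_2,\dots,s'_{\lambda(Z)}\}|$ is odd. Elsewhere, put $Z\in Q$ if $Z$ differs in an odd number of points from a chosen representative of its class modulo finite sets. Then $Q$ has the Baire property. As $\lambda(Z)$ depends only on $Z\cap N$, a point $s'_l$ with $l\geq2$ is pivotal at $Z$ exactly when $l\leq\lambda(Z)$. So the axioms hold. \qed
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We have classified the satisfiability problem for the language \TLR of \cite{CN13} over countable domains, for seven classes of collections. Finite models suffice only for the clopen class. Each of the five intermediate classes makes the problem harder than it is with no restriction at all, and Borel models can require ranks cofinal in $\delta^1_2$.

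We have not tried to minimize the quantifier prefixes in the reductions, and the least prefix lengths that give $\Sigma^1_1$- and $\Sigma^1_2$-hardness remain to be found. We also leave open which ordinals occur as $\mathrm{rk}(\psi)$, and the complexity of the problem for closed collections over domains of arbitrary cardinality.

\end{document}
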